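# Unbounded random number extraction against a measuring eavesdropper via incoherence-preserving operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against an eavesdropper with quantum memory, incoherent unitaries and general incoherence-preserving operations extract random numbers at the same rate. We ask whether this remains true when the eavesdropper holds the entire environment but must measure it. Incoherent operations then cannot exceed the coherence of formation, whereas incoherence-preserving operations with unrestricted output dimension achieve every rate for every coherent state. If she measures before the hash function is announced, the optimal single-copy error tends, as the output length grows, to exactly one minus the geometric coherence. If she measures afterwards, every rate is still achievable. In that case, for many copies of a pure coherent state and rates above the collision entropy, the optimal error is asymptotic to the square root of the collision probability. As an application, we consider quantum data locking with a uniform key taking $L$ values and unrestricted ciphertext size, and show that the optimal total variation error tends to $1/\sqrt L$ for long messages.

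---

A quantum random number generator turns coherence into numbers that an eavesdropper, Eve, cannot predict. Its performance depends on the operations available to the user, Alice, and on what Eve can do with the environment.

Hayashi and Zhu [1] studied this problem within the resource theory of coherence. If Eve keeps her quantum system, the optimal rate is the relative entropy of coherence. If she measures every copy in the same way before the hash function is announced, the rate is the coherence of formation [2,3]. Both results were derived for incoherent unitaries. The first was also extended to all incoherence-preserving operations, with the environment of the operation given to Eve. Hayashi, Fang, and Wang [4] later showed that, against Eve with quantum memory, incoherent and incoherence-preserving operations agree even to second order.

Does the second result extend in the same way? In this paper we show that it does not: under incoherence-preserving operations, the rate against a measuring eavesdropper is infinite. Coherence then limits the error rather than the number of bits. We determine the optimal error for long outputs, for every state, when Eve measures before the hash function is announced. When she measures afterwards, we bound this error for every state and find its sharp asymptotics for pure states.

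The mechanism is quantum data locking [5], and our converse method also gives a new result on locking itself. For total variation error $\varepsilon$ and long messages, the best bounds on the key length that we know of are $\log(1/\varepsilon)$ from below and $2\log(1/\varepsilon)+O(1)$ from above [6,7]. We show that the threshold is $2\log(1/\varepsilon)$, with no additive constant, when the ciphertext size is unrestricted. Earlier work is discussed further in Appendix F.

All systems are finite dimensional, and logarithms are binary. Let $\Delta$ denote dephasing in the computational basis. A state is incoherent if it is diagonal, and coherent otherwise. A channel is *incoherence-preserving* if it maps diagonal states to diagonal states. Two subclasses will be used [8]. A channel is *dephasing-covariant* if it commutes with $\Delta$. It is *incoherent* if it has Kraus operators that map each basis vector to a multiple of a basis vector.

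The coherence of formation $C_{\rm F}(\rho)$ is the minimum of $\sum_jp_jS(\Delta(\psi_j))$ over pure-state decompositions $\rho=\sum_jp_j\psi_j$. For $\frac12\le\beta<1$, the sandwiched Rényi relative entropy of coherence is

$$
C_\beta(\rho):=\min_{\delta}\frac1{\beta-1}\log\operatorname{tr}\Big(\delta^{\frac{1-\beta}{2\beta}}\rho\,\delta^{\frac{1-\beta}{2\beta}}\Big)^\beta ,
$$

where $\delta$ runs over incoherent states. It is additive and does not increase under incoherence-preserving operations [9]. With $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$, put

$$
g(\rho):=\max_\delta F(\rho,\delta)=2^{-C_{1/2}(\rho)} .
$$

The quantity $1-g(\rho)$ is the geometric coherence [8], and $g(\rho)<1$ iff $\rho$ is coherent.

A strategy consists of three steps. Alice applies an incoherence-preserving operation $\Lambda$, whose output dimension she may choose freely. She then measures in the computational basis. Finally, she applies a possibly random hash function $f$ with values in $[K]:=\{1,\dots,K\}$.

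Eve holds both a purification of $\rho$ and the environment of $\Lambda$, so she holds a purification of $\Lambda(\rho)$. Let $\omega_k$ be her unnormalized state when the output is $k$, and let $\omega=\sum_k\omega_k$. She applies an arbitrary joint measurement $\mathsf M=\{M_j\}$ to her systems. The error is

$$
e(f,\mathsf M):=\frac12\sum_{j,k}\big|\operatorname{tr}M_j(\omega_k-\omega/K)\big| ,
$$

which is half of the criterion $d_1$ of [1] after Eve's measurement. According to whether she measures before or after learning $f$, the optimal errors are

$$
\varepsilon_K(\rho):=\inf_{\Lambda,f}\sup_{\mathsf M}\mathbb E_f\,e(f,\mathsf M),\qquad
\hat\varepsilon_K(\rho):=\inf_{\Lambda,f}\mathbb E_f\sup_{\mathsf M}e(f,\mathsf M).
$$

In the second definition, a deterministic $f$ suffices. A rate $R$ is achievable if the error for $\rho^{\otimes n}$ and $K=\lceil2^{nR}\rceil$ tends to zero. These criteria presume that Eve measures before the numbers are used. They do not give composable security against quantum memory [10].

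First, we observe that the upper bound of [1] survives for incoherent operations. The proof is in Appendix B.

**Proposition 1.** If $R>C_{\rm F}(\rho)$ and Alice's operation on $\rho^{\otimes n}$ is incoherent, then $\sup_{\mathsf M}\mathbb E_f\,e(f,\mathsf M)\to1$ for every sequence of strategies with rate $R$.

For incoherence-preserving operations, the optimal error stays below $g(\rho)$ however long the output is.

**Theorem 1.** For every state $\rho$ and every $K\ge2$,

$$
g(\rho)-\frac1K\le\varepsilon_K(\rho)\le\Big(1-\frac1K\Big)g(\rho). \tag{1}
$$

In particular, $\lim_{K\to\infty}\varepsilon_K(\rho)=g(\rho)$. Dephasing-covariant operations and universal$_2$ hash functions suffice for the upper bound.

*Proof.* We use the known fact that $g(\sigma)$ is the optimal probability of guessing the outcome of the measurement on $\sigma$ from its purification; see (A1) in Appendix A.

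Given a strategy, let Eve use the optimal guessing measurement for $\Lambda(\rho)$. Her guess $j$ is correct with probability $g(\Lambda(\rho))\ge g(\rho)$. For every $f$, the event $k=f(j)$ therefore has probability at least $g(\rho)$. For an ideal output its probability is $1/K$. This proves the lower bound.

For the upper bound, write the purification of $\rho$ as $\sum_{x=1}^d|x\rangle|\phi_x\rangle$, and let $\phi_x=|\phi_x\rangle\langle\phi_x|$. By (A1), there is an operator $Y$ with $\operatorname{tr}Y=g(\rho)$ and $Y\ge\phi_x$ for all $x$. Take a prime $N\ge d$ and $d$ mutually unbiased bases $\{|b_{xy}\rangle\}_{y=1}^N$ of $\mathbb C^N$ [11]. Define $\Lambda$ by the isometry

$$
|x\rangle\mapsto\frac1{\sqrt N}\sum_{y=1}^N|x,y\rangle\otimes|b_{xy}\rangle , \tag{2}
$$

whose last factor goes to Eve. Then $\Lambda(|x\rangle\langle x|)=|x\rangle\langle x|\otimes I/N$, and $\Lambda(|x\rangle\langle x'|)$ has zero diagonal for $x\ne x'$. So $\Lambda$ is dephasing-covariant.

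Eve's state for the outcome $(x,y)$ is $\phi_{xy}=\phi_x\otimes|b_{xy}\rangle\langle b_{xy}|/N$. The Gram matrix of any $\ell$ of the vectors $|b_{xy}\rangle$ has norm at most $1+\ell/\sqrt N$. Hence every set $T$ of $\ell$ outcomes satisfies

$$
\sum_{(x,y)\in T}\phi_{xy}\le\Big(1+\frac\ell{\sqrt N}\Big)Y\otimes\frac IN . \tag{3}
$$

Fix $\mathsf M$. For each $j$, consider the weights $\operatorname{tr}M_j\phi_{xy}$. Let $p_j$ be their sum and $m_j$ the sum of the $\ell$ largest. By (3), $\sum_jm_j\le(1+\ell/\sqrt N)g(\rho)$.

Every distribution on $[K]$ is within total variation distance $1-1/K$ of uniform. So the $\ell$ largest weights contribute at most $(1-1/K)m_j$ to the error. The other weights are at most $p_j/\ell$ each, and their squares sum to at most $p_j^2/\ell$. By the leftover hashing bound (A3), they contribute at most $\frac12p_j\sqrt{K/\ell}$ on average. The triangle inequality gives

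$$
\mathbb E_f\,e(f,\mathsf M)\le\Big(1-\frac1K\Big)\Big(1+\frac\ell{\sqrt N}\Big)g(\rho)+\frac12\sqrt{\frac K\ell}. \tag{4}
$$

Letting $N\to\infty$ and then $\ell\to\infty$ completes the proof. ∎

Since $g(\rho^{\otimes n})=g(\rho)^n$, we obtain the answer to our question.

**Corollary 1.** Suppose that Eve measures before learning $f$. If $\rho$ is coherent, every rate is achievable. For $R>C_{1/2}(\rho)$, the optimal error is $(1-o(1))\,2^{-nC_{1/2}(\rho)}$.

By (4), $O(n)$ additional qubits suffice at any fixed rate. The channel in (2) creates no coherence from incoherent inputs, although its dilation does. By [1], this freedom does not improve the rate when Eve has quantum memory.

Now we let Eve choose her measurement after learning $f$. The above proof no longer applies, but the rate remains infinite.

**Theorem 2.** For every state $\rho$ and every $K\ge2$,

$$
\frac12\Big(2^{-C_{2/3}(\rho)/2}-\frac1{\sqrt K}\Big)\le\hat\varepsilon_K(\rho)\le\sqrt{F(\rho,\Delta(\rho))}. \tag{5}
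$$

Dephasing-covariant operations and a fixed public function $f$ suffice for the upper bound.

The proof is in Appendix C. The upper bound is multiplicative, and it is less than one for coherent states. So every rate is achievable without any random seed.

For pure states and large $K$, the two bounds in (5) differ by a factor of two. The next theorem shows that the upper bound has the correct constant when no single outcome dominates.

**Theorem 3.** Let $\psi$ be a pure state, $p_x=|\langle x|\psi\rangle|^2$, and $c=(\sum_xp_x^2)^{1/2}$. For every $K\ge2$,

$$
(1-11\eta)\,c\le\hat\varepsilon_K(\psi)\le c,\qquad
\eta:=\Big(\max\Big\{\frac{\max_xp_x}{c},\frac1{Kc^2}\Big\}\Big)^{1/4}. \tag{6}
$$

Consequently, if $\psi$ is coherent and $R>-\log\sum_xp_x^2$, the optimal error for $\psi^{\otimes n}$ at rate $R$ is $(1-o(1))\big(\sum_xp_x^2\big)^{n/2}$.

The proof is in Appendix D. The lower bound has to cover all incoherence-preserving operations in all output dimensions. It follows from a resolvent inequality whose constants do not depend on the dimension.

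For example, take $n$ copies of $(|0\rangle+|1\rangle)/\sqrt2$ and any rate $R>1$. With incoherent operations, the error tends to one. With incoherence-preserving operations, the optimal error is asymptotic to $2^{-n}$ if Eve measures before learning $f$, and to $2^{-n/2}$ if she measures afterwards.

Finally, we turn to locking. A locking scheme encodes a uniform message $k\in[K]$ in a state $\rho_{k,x}$, using an independent uniform key $x\in[L]$. For each $x$, the $K$ states must have mutually orthogonal supports. The scheme is *$\varepsilon$-locking* if, conditioned on any outcome of any measurement made without the key, the message is within total variation distance $\varepsilon$ of uniform [6]. Let $\varepsilon_{\rm lock}(L,K)$ be the infimum of such $\varepsilon$ over all schemes, allowing mixed states and ciphertexts of any finite dimension.

**Theorem 4.** For all $L\ge1$ and $K\ge2$,

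$$
\frac1{\sqrt L}-\frac3{K^{1/4}}\le\varepsilon_{\rm lock}(L,K)\le\frac1{\sqrt L}. \tag{7}
$$

Thus, to lock arbitrarily long messages with error $\varepsilon$, the condition $L\ge\varepsilon^{-2}$ is necessary and $L>\varepsilon^{-2}$ is sufficient. The proof is in Appendix E.

*Conclusion:* The equivalence between incoherent and incoherence-preserving operations in random number extraction depends on Eve having quantum memory. Against a measuring eavesdropper, the former are limited by the coherence of formation, while the latter achieve every rate. The geometric coherence gives the exact limiting error when Eve measures before learning the hash function. When she measures afterwards, the collision probability gives the sharp high-rate asymptotics for pure states. For mixed states in this second scenario, the exponents of the two bounds in (5) can differ, and we have not determined the optimal one.

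## Appendix A: Known results used in the proofs

Let $\sum_x|x\rangle|\phi_x\rangle$ be a purification of a state $\sigma$. The optimized sandwiched Rényi conditional entropy of order $\alpha$ of the outcome $x$, given the purifying system, equals $C_\beta(\sigma)$ when $1/\alpha+1/\beta=2$ [1, Theorem 6]. The cases $\alpha=\infty$ (see also [12,13]) and $\alpha=2$ read

$$
g(\sigma)=\max_{\mathsf M}\sum_x\operatorname{tr}M_x\phi_x=\min\{\operatorname{tr}Y:\ Y\ge\phi_x\text{ for all }x\}, \tag{A1}
$$

$$
2^{-C_{2/3}(\sigma)}=\inf_{\tau>0,\ \operatorname{tr}\tau=1}\ \sum_x\operatorname{tr}\big[(\phi_x\tau^{-1/2})^2\big]. \tag{A2}
$$

A random function into $[K]$ is universal$_2$ if any two distinct inputs collide with probability at most $1/K$. For nonnegative weights $P(x)$ with sum $m$, this condition gives $\mathbb E_f\sum_k(P(f^{-1}(k))-m/K)^2\le\sum_xP(x)^2$. The Cauchy–Schwarz inequality then yields the usual leftover hashing bound

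$$
\mathbb E_f\sum_k\big|P(f^{-1}(k))-m/K\big|\le\Big(K\sum_xP(x)^2\Big)^{1/2}. \tag{A3}
$$

Next, fix a strategy with deterministic $f$. Put $B_k=\omega_k-\omega/K$ and $B_S=\sum_{k\in S}B_k$ for $S\subseteq[K]$. Since $\sum_kB_k=0$, we have $e(f,\mathsf M)=\sum_j\max_S\operatorname{tr}M_jB_S$. So Eve may label her outcomes by subsets, and the same semidefinite duality as in (A1) gives

$$
\sup_{\mathsf M}e(f,\mathsf M)=\min\{\operatorname{tr}Y:\ Y\ge B_S\text{ for all }S\subseteq[K]\}. \tag{A4}
$$

We also use two published theorems.

*Data processing* [14]. For positive semidefinite $A$ and $B$, the quantity $\operatorname{tr}(B^{1/4}AB^{1/4})^{2/3}$ does not decrease when the same channel is applied to both.

*Strong convergence* [15]. Fix $d$ and $K$. Let $U_1,\dots,U_d$ be independent Haar unitaries on $\mathbb C^K\otimes\mathbb C^m$, and let $P_k=|k\rangle\langle k|\otimes I$. Consider any polynomial with fixed matrix coefficients in the projectors $U_x^\dagger P_kU_x$. As $m\to\infty$, its norm converges almost surely to the norm of the same polynomial in the reduced free product of $d$ copies of the algebra $\mathbb C^K$ with the uniform trace.

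## Appendix B: Proof of Proposition 1

Choose $R'$ with $C_{\rm F}(\rho)<R'<R$. Eve measures each purifying system so as to induce an optimal decomposition of $\rho$. Let $j$ be her sequence of outcomes, and let $|\psi_j\rangle$ be Alice's resulting product state. The set

$$
T_j=\{x:\ |\langle x|\psi_j\rangle|^2\ge2^{-nR'}\}
$$

has at most $2^{nR'}$ elements. Let $|\psi_j'\rangle$ be the component of $|\psi_j\rangle$ outside $T_j$. The law of large numbers gives $\mathbb E_j\|\psi_j'\|^2\to0$.

Let $\{A_a\}$ be incoherent Kraus operators of $\Lambda$. Eve learns $a$ by measuring the environment of $\Lambda$. The operator $A_a$ maps the span of $T_j$ into the span of a set $T_{j,a}$ of at most $2^{nR'}$ basis vectors. Hence Alice's outcome lies outside $T_{j,a}$ with probability at most

$$
\mathbb E_j\sum_a\|A_a\psi_j'\|^2=\mathbb E_j\|\psi_j'\|^2\to0 .
$$

For every $f$, the event $k\in f(T_{j,a})$ thus has probability $1-o(1)$. For an ideal output its probability is at most $2^{-n(R-R')}$. ∎

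## Appendix C: Proof of Theorem 2

For projectors $P_1,\dots,P_K$, we write

$$
P_S:=\sum_{k\in S}P_k,\qquad X_S:=P_S-\frac{|S|}K I .
$$

The upper bound rests on the following lemma, in which $P_k=|k\rangle\langle k|\otimes I$.

**Lemma 1.** Let $\phi_1,\dots,\phi_d$ be positive semidefinite matrices, $A=(\sum_x\phi_x^2)^{1/2}$, $K\ge2$, and $\kappa>0$. There exist $m$, unitaries $U_x$ on $\mathbb C^K\otimes\mathbb C^m$, and an operator $Y$ with $\operatorname{tr}Y\le\operatorname{tr}A+\kappa$ such that

$$
\sum_x\phi_x\otimes U_x^\dagger X_{S_x}U_x\le Y\otimes I\qquad\text{for all }S_1,\dots,S_d\subseteq[K]. \tag{C1}
$$

*Proof.* Restricting to the support of $A$, we may assume $A>0$. Define

$$
Y_0=\frac12A+\frac12\sum_x\phi_xA^{-1}\phi_x ,
$$

so that $\operatorname{tr}Y_0=\operatorname{tr}A$. We first show that

$$
\sum_x\phi_x\otimes(\pi_x-\theta_x)\le Y_0\otimes I \tag{C2}
$$

for free projections $\pi_x$ with traces $\theta_x$. Terms with $\theta_x\in\{0,1\}$ vanish and may be omitted on the left.

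The free product space has an orthonormal basis of words in the letters $x$ with distinct neighboring letters. If a word $w$ does not begin with $x$, then $\pi_x$ acts on the span of $w$ and $xw$ as

$$
\begin{pmatrix}\theta_x&\sqrt{\nu_x}\\ \sqrt{\nu_x}&1-\theta_x\end{pmatrix},\qquad\nu_x=\theta_x(1-\theta_x).
$$

Let $E_x$ project onto the words beginning with $x$, so that $\sum_xE_x\le I$. For real $z$, the operator $z^2+E_x-2z(\pi_x-\theta_x)$ is a direct sum of copies of

$$
\begin{pmatrix}z^2&-2z\sqrt{\nu_x}\\-2z\sqrt{\nu_x}&z^2+1-2z(1-2\theta_x)\end{pmatrix}.
$$

This matrix has nonnegative diagonal entries and determinant $z^2(z-1+2\theta_x)^2$, so it is positive semidefinite. Apply this to each eigenvalue $z$ of $A^{-1/2}\phi_xA^{-1/2}$, and conjugate by $A^{1/2}$. We obtain

$$
2\phi_x\otimes(\pi_x-\theta_x)\le\phi_xA^{-1}\phi_x\otimes I+A\otimes E_x .
$$

Summing over $x$ proves (C2).

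Now take Haar unitaries, and set $\theta_x=|S_x|/K$. Subtract $Y_0\otimes I$ from the left side of (C1). Strong convergence, applied after adding a large constant, shows that the largest eigenvalue of the difference is almost surely at most $o(1)$ as $m\to\infty$. There are only finitely many choices of subsets. So (C1) holds for some large $m$, with $Y$ equal to $Y_0$ plus an arbitrarily small multiple of the identity. ∎

*Proof of the upper bound in (5).* Use the isometry (2) with $N=Km$, $y=(k,i)$, and $|b_{xy}\rangle=U_x^\dagger|k,i\rangle$. The channel is again dephasing-covariant. With $f(x,k,i)=k$, we have

$$
B_S=\frac1N\sum_x\phi_x\otimes U_x^\dagger X_SU_x\le Y\otimes\frac IN .
$$

By (A4), the error is at most $\operatorname{tr}A+\kappa$. We may take $|\phi_x\rangle=(\rho^T)^{1/2}|x\rangle$. Then $A^2=(\rho^T)^{1/2}\Delta(\rho)(\rho^T)^{1/2}$, so $\operatorname{tr}A=\sqrt{F(\rho,\Delta(\rho))}$. ∎

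*Proof of the lower bound in (5).* Fix a strategy with deterministic $f$, and work on the support of $\omega$. Let $Y>0$ be feasible in (A4); such operators approach the minimum. Since $B_{[K]\setminus S}=-B_S$, all signs $s_k=\pm1$ satisfy

$$
\Big\|Y^{-1/2}\Big(\sum_ks_kB_k\Big)Y^{-1/2}\Big\|\le2 .
$$

Squaring the operator and averaging over the signs gives

$$
\sum_kB_kY^{-1}B_k\le4Y. \tag{C3}
$$

By the Cauchy–Schwarz inequality,

$$
\operatorname{tr}\Big(\sum_kB_k^2\Big)^{1/2}\le\Big(\operatorname{tr}Y\cdot\sum_k\operatorname{tr}B_k^2Y^{-1}\Big)^{1/2}\le2\operatorname{tr}Y .
$$

We have $\sum_k\omega_k^2=\sum_kB_k^2+\omega^2/K$, and the trace of the square root is subadditive. Hence

$$
t:=\operatorname{tr}\Big(\sum_k\omega_k^2\Big)^{1/2}\le2\operatorname{tr}Y+K^{-1/2}.
$$

Put $\tau=(\sum_k\omega_k^2)^{1/2}/t$, and let $\phi_x$ now refer to the purification of $\Lambda(\rho)$. Then

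$$
t^2=\sum_k\operatorname{tr}\omega_k^2\tau^{-1}
\ge\sum_k\operatorname{tr}\big[(\omega_k\tau^{-1/2})^2\big]
\ge\sum_x\operatorname{tr}\big[(\phi_x\tau^{-1/2})^2\big]
\ge2^{-C_{2/3}(\rho)} .
$$

The first inequality is Cauchy–Schwarz. The second drops the nonnegative cross terms arising from $\omega_k=\sum_{x\in f^{-1}(k)}\phi_x$. The third follows from (A2) and the monotonicity of $C_{2/3}$. Combining the two bounds on $t$ proves the claim. ∎

## Appendix D: Proof of Theorem 3

We first prove the resolvent inequality, which is also used in Appendix E.

**Lemma 2.** Let $P_1,\dots,P_K$ be mutually orthogonal projectors summing to the identity. Let $\Pi$ project onto a subspace, and let $Z$ be a Hermitian operator on that subspace. Suppose that, for some $\kappa>0$,

$$
Z_S:=Z-\Pi X_S\Pi\ge\kappa\Pi\qquad\text{for all }S\subseteq[K].
$$

Let $G_S$ be the inverse of $Z_S$ on the subspace, extended by zero, and put $\zeta=1/(K\kappa)$. Let $S$ contain each $k$ independently with probability $\theta\in(0,1)$. If $H=\Gamma_2-\Gamma_1$ commutes with every $P_k$, then

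$$
(1-\zeta)\,\theta\,\mathbb E\operatorname{tr}\big[\Gamma_2^\dagger G_S\Gamma_2(I-P_S)\big]
\le(1-\theta)\,\mathbb E\operatorname{tr}\big[\Gamma_1^\dagger G_S\Gamma_1P_S\big]+\theta(1-\theta)\operatorname{tr}H^\dagger H. \tag{D1}
$$

*Proof.* For $k\notin S$, we have

$$
Z_{S\cup\{k\}}+\Pi P_k\Pi=Z_S+\Pi/K\le(1+\zeta)Z_S .
$$

Let $a,b$ be vectors with $P_kb=b$. Maximizing over $v$ in the subspace, we obtain

$$
\begin{aligned}
\frac{\langle a+b|G_S|a+b\rangle}{1+\zeta}
&=\max_v\big[2\operatorname{Re}\langle a+b|v\rangle-(1+\zeta)\langle v|Z_S|v\rangle\big]\\
&\le\max_v\big[2\operatorname{Re}\langle a|v\rangle-\langle v|Z_{S\cup\{k\}}|v\rangle+2\operatorname{Re}\langle b|P_kv\rangle-\|P_kv\|^2\big]\\
&\le\langle a|G_{S\cup\{k\}}|a\rangle+\|b\|^2 .
\end{aligned}
$$

Take $a=\Gamma_1v_i$ and $b=Hv_i$, and sum over an orthonormal basis $\{v_i\}$ of the range of $P_k$. Since $1/(1+\zeta)\ge1-\zeta$, all $S$ and $k$ satisfy

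$$
(1-\zeta)\operatorname{tr}\big[\Gamma_2^\dagger G_{S\setminus\{k\}}\Gamma_2P_k\big]\le\operatorname{tr}\big[\Gamma_1^\dagger G_{S\cup\{k\}}\Gamma_1P_k\big]+\operatorname{tr}H^\dagger HP_k .
$$

Multiply by $\theta(1-\theta)$, sum over $k$, and take the expectation. This gives (D1), because $S\setminus\{k\}$ is independent of the event $k\in S$. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 2, since $F(\psi,\Delta(\psi))=c^2$.

For the lower bound, we may assume $\eta\le1/11$. Fix a strategy with deterministic $f$, and let $\varepsilon$ be its error and $\sigma=\Lambda(\psi)$. Let $P_k$ project onto the span of $f^{-1}(k)$. Up to an isometry and a transposition, neither of which affects (A4), we have $\omega_k=\sigma^{1/2}P_k\sigma^{1/2}$.

The error is therefore continuous in $\sigma$. Mixing $\Lambda$ slightly with the channel that outputs the completely mixed state, we may assume $\sigma>0$. We may also assume $\varepsilon\le c$, since otherwise there is nothing to prove.

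*Step 1: the resolvents.* Let $Y$ attain the minimum in (A4), and put

$$
u=\sigma^{-1/2}Y\sigma^{-1/2}+\eta cI,\qquad Z_S=(1+\eta)u-X_S,\qquad G_S=Z_S^{-1}.
$$

Then $\pm X_S\le u-\eta cI$ and $\operatorname{tr}\sigma u=\varepsilon+\eta c\le2c$. It follows that $Z_S\ge\eta cI$ and $\eta u\le Z_S\le3u$. Let $S$ be uniformly random, and let $\bar G=\mathbb E\,G_S$. Then

$$
G_S\le\frac{u^{-1}}\eta\le\frac3\eta\bar G. \tag{D2}
$$

Lemma 2 applies with $\Pi=I$, $\theta=1/2$, and $\kappa=\eta c$. By the definition of $\eta$, we have $K^{-1/2}\le\eta^2c$ and $\zeta\le\eta^3c$.

*Step 2: removing the part on which the resolvents are large.* Put $b=\sum_kP_ku^{-1}P_k$. The argument for (C3) gives

$$
b-\frac{u^{-1}}K=\sum_k\Big(P_k-\frac IK\Big)u^{-1}\Big(P_k-\frac IK\Big)\le4u .
$$

Since $u\ge\eta cI$, we get $\operatorname{tr}\sigma b\le8c+\zeta\le9c$. Let $Q$ be the spectral projector of $b$ for eigenvalues at most $\eta^2$. It commutes with every $P_k$, and

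$$
\operatorname{tr}\sigma(I-Q)\le9c/\eta^2. \tag{D3}
$$

Define the incoherent states $\delta_0=c^{-2}\sum_xp_x^2|x\rangle\langle x|$ and $\delta=\Lambda(\delta_0)$. For a number $h>0$ to be chosen later, put $H=h(Q\delta Q)^{1/2}$. Because $\delta$ is diagonal, $H$ commutes with every $P_k$. By (D2),

$$
\operatorname{tr}H^2\le h^2,\qquad\operatorname{tr}H\bar GH\le\eta^{-1}\operatorname{tr}H^2b\le\eta h^2. \tag{D4}
$$

*Step 3: the constraint imposed by the input state.* Let $J=\sigma^{1/2}(Q\delta Q)^{1/2}\sigma^{1/2}$ and

$$
q:=\operatorname{tr}J^{2/3}=\operatorname{tr}\big[(Q\delta Q)^{1/4}\,Q\sigma Q\,(Q\delta Q)^{1/4}\big]^{2/3}.
$$

Put $T=\Lambda^\dagger(Q)$, so that $0\le T\le I$. The map $Q\Lambda(\cdot)Q$ is the map $T^{1/2}(\cdot)T^{1/2}$ followed by a channel defined on the support of $T$. Data processing gives

$$
q^{3/2}\ge\langle\psi|T^{1/2}(T^{1/2}\delta_0T^{1/2})^{1/2}T^{1/2}|\psi\rangle\ge\big\|\delta_0^{1/4}T|\psi\rangle\big\|^2 .
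$$

The second inequality follows from $(T^{1/2}\delta_0^{1/2}T^{1/2})^2\le T^{1/2}\delta_0T^{1/2}$ and the operator monotonicity of the square root.

Now $\|\delta_0^{1/4}|\psi\rangle\|=\sqrt c$ and $\|\delta_0^{1/4}\|=(\max_xp_x/c)^{1/2}\le\eta^2$. By (D3), $\|(I-T)|\psi\rangle\|\le3\sqrt c/\eta$. The triangle inequality yields

$$
q^{3/2}\ge(1-3\eta)^2c. \tag{D5}
$$

*Step 4: the lower bound on the error.* Define

$$
W=(\sigma^{-1/2}\bar G\sigma^{-1/2})^{-1/2},\qquad\Gamma=\sigma^{-1/2}W\sigma^{1/2}.
$$

Then $\Gamma^\dagger\bar G\Gamma=\sigma$ and $\Gamma^\dagger\bar G=\sigma^{1/2}W^{-1}\sigma^{1/2}$. With $\xi_S=P_S-I/2$, we can write

$$
(1+\eta)\operatorname{tr}\sigma u
=\mathbb E\operatorname{tr}\big[\Gamma^\dagger G_S\Gamma Z_S\big]
+\mathbb E\operatorname{tr}\big[\Gamma^\dagger G_S\Gamma\xi_S\big]
+\mathbb E\Big[\Big(\frac12-\frac{|S|}K\Big)\operatorname{tr}\Gamma^\dagger G_S\Gamma\Big]. \tag{D6}
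$$

The first term is $\mathbb E\|Z_S^{-1/2}\Gamma Z_S^{1/2}\|_2^2$. The matrix inside the norm is similar to $W$. By Schur's inequality, its squared Hilbert–Schmidt norm is at least the sum of its squared eigenvalues, which is $\operatorname{tr}W^2$.

By (D2), the third term has modulus at most $(3/\eta)/(2\sqrt K)\le\frac32\eta c$.

For the second term, take $\Gamma_1=\Gamma-H/2$ and $\Gamma_2=\Gamma+H/2$ in (D1). Expanding gives

$$
\mathbb E\operatorname{tr}\big[\Gamma^\dagger G_S\Gamma\xi_S\big]
\ge\frac12\operatorname{Re}\operatorname{tr}\Gamma^\dagger\bar GH-\frac14\operatorname{tr}H^2-\frac14\mathbb E\operatorname{tr}\big[HG_SH\xi_S\big]-\frac\zeta2\operatorname{tr}\Gamma_2^\dagger\bar G\Gamma_2 .
$$

By (D4), we have $\mathbb E\operatorname{tr}[HG_SH\xi_S]\le\eta h^2/2$ and $\operatorname{tr}\Gamma_2^\dagger\bar G\Gamma_2\le2+\eta h^2/2$. Since $\zeta\le\eta c/2\le1/2$, the second term is at least

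$$
\frac h2\operatorname{tr}W^{-1}J-\frac{(1+\eta)h^2}4-\frac{\eta c}2 .
$$

In an eigenbasis of $W$, the arithmetic–geometric mean inequality and the concavity of $t^{2/3}$ give

$$
\operatorname{tr}W^2+\frac h2\operatorname{tr}W^{-1}J\ge3\sum_i\Big(\frac{hJ_{ii}}4\Big)^{2/3}\ge3\Big(\frac h4\Big)^{2/3}q .
$$

Insert these estimates into (D6), and choose $h=4[q/(4+4\eta)]^{3/4}$. We obtain

$$
(1+\eta)(\varepsilon+\eta c)\ge\frac{q^{3/2}}{\sqrt{1+\eta}}-2\eta c .
$$

Together with (D5), this gives

$$
\varepsilon/c\ge(1-3\eta)^2(1+\eta)^{-3/2}-3\eta\ge1-11\eta ,
$$

which proves (6).

If $\psi$ is coherent, then $\max_xp_x<c$. Both quantities are multiplicative under tensor products. So the parameter $\eta$ for $\psi^{\otimes n}$ tends to zero whenever $R>-2\log c$, which proves the last assertion. ∎

## Appendix E: Application to quantum data locking

*Proof of Theorem 4.* For the upper bound, apply Lemma 1 to the $L$ scalars $\phi_x=1/L$. Optimizing each subset $S_x$ in (C1), we find that every state $\tau$ on $\mathbb C^K\otimes\mathbb C^m$ satisfies

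$$
\frac1L\sum_x\frac12\sum_k\Big|\operatorname{tr}\big(\tau U_x^\dagger P_kU_x\big)-\frac1K\Big|\le\frac1{\sqrt L}+\kappa. \tag{E1}
$$

Take $\rho_{k,x}=U_x^\dagger P_kU_x/m$. Given a measurement outcome whose effect is proportional to $\tau$, the message $k$ has probability $L^{-1}\sum_x\operatorname{tr}(\tau U_x^\dagger P_kU_x)$. By (E1) and convexity, the scheme is $(L^{-1/2}+\kappa)$-locking. Here $\kappa>0$ is arbitrary.

Conversely, consider any $\varepsilon$-locking scheme. Put

$$
\omega_k=\frac1{KL}\sum_x\rho_{k,x},\qquad\omega=\sum_k\omega_k,\qquad r=\operatorname{rank}\omega,\qquad D=\sum_k\operatorname{rank}\omega_k .
$$

For each key $x$, orthogonality gives $\sum_k\operatorname{rank}\rho_{k,x}\le r$. Hence $D\le Lr$.

Write $\omega_k=V_kV_k^\dagger$, where $V_k$ has $\operatorname{rank}\omega_k$ columns, and let $V=(V_1,\dots,V_K)$. On $\mathbb C^D$, let $P_k$ project onto the $k$th block. Let $\Pi$ project onto the range of $V^\dagger$, which has dimension $r$. Every rank-one projector is an effect of some measurement, so the locking property gives $VX_SV^\dagger\le\varepsilon VV^\dagger$. Equivalently, $\Pi X_S\Pi\le\varepsilon\Pi$ for all $S$.

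Put $\kappa=K^{-1/4}$ and $z=\varepsilon+\kappa$. If $z\ge1$, the claim is immediate. Otherwise, apply Lemma 2 with

$$
Z=z\Pi,\qquad\theta=\frac{1-z}2,\qquad\Gamma_1=\theta I,\qquad\Gamma_2=(1-\theta)I .
$$

Here $H=zI$, $\zeta=\kappa^3$, and $\operatorname{tr}G_S\le r/\kappa$. Dividing (D1) by $\theta(1-\theta)$, we obtain

$$
\mathbb E\operatorname{tr}G_S\big[(1-\theta)I-P_S\big]\le z^2D+r\kappa^2 .
$$

Since $1-\theta=z+\theta$, we have

$$
\Pi\big[(1-\theta)I-P_S\big]\Pi=Z_S+\Big(\theta-\frac{|S|}K\Big)\Pi .
$$

Moreover, $\mathbb E\,\big|\theta-|S|/K\big|\le1/(2\sqrt K)=\kappa^2/2$. So the expected trace is at least $r-r\kappa/2$. Using $D\le Lr$, we conclude that

$$
z^2L\ge1-\frac\kappa2-\kappa^2\ge1-\frac32\kappa .
$$

Thus $z\ge L^{-1/2}-\frac32\kappa$, and $\varepsilon\ge L^{-1/2}-3K^{-1/4}$. ∎

Inequality (E1) is a metric uncertainty relation in the sense of [6, Definition 2.1], and every such relation yields a locking scheme as above. Therefore (7) also holds for the optimal error of a metric uncertainty relation with $L$ unitaries and $K$ outcomes, when the discarded register has unrestricted dimension.

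## Appendix F: Relation with earlier works

The model, including the convention that Eve receives the environment of Alice's operation, is that of [1]. We allow Eve arbitrary joint measurements, whereas [1, Theorem 3] considers identical measurements on the individual copies. The paper [4] compares classes of operations when Eve keeps her quantum system.

It was known that the coherence of formation can increase under incoherence-preserving operations [16], and that dephasing-covariant operations make coherence asymptotically reversible [17]. It was also known that a short secret key can lock a long message [5–7,18]. Related uses of a short key or seed appear in quantum-to-classical extractors [19] and in weak locking [20]. These facts suggest an unbounded rate, but do not identify the optimal error. In (2), the key is the raw measurement outcome, which may be nonuniform and about which Eve has quantum information. Theorem 1 shows that only its guessing probability matters for long outputs, and that no incoherence-preserving operation does better. The combination of unbiased bases with an extractor in that proof follows an idea of Indyk [21], also used in [6].

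The operator bound (C2) is of the type given by Lehner's formula for the norms of free operators [22]; we included a direct proof. The averaging over signs in (C3) is a standard step in noncommutative Khintchine inequalities. The converse bounds in Theorems 3 and 4 show that the free model is asymptotically extremal, in the spirit of the Alon–Boppana bound for graphs. Related extremality statements for low moments of random subsets of frames were obtained in [23].

Fawzi, Hayden, and Sen [6] constructed locking schemes with key length $2\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$, and noted the lower bound $\log(1/(\varepsilon+1/K))$. Adamczak [7] reduced the key length to $2\log(1/\varepsilon)+O(1)$. He also proved that the factor two is necessary for locking in Hellinger distance, which is a stronger requirement. Theorem 4 establishes this factor for total variation distance and determines the constant. Unlike the constructions in [6,7], our upper bound comes with no estimate of the ciphertext size.
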